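\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wa}{\mathbf{w}_{\mathrm{aug}}}
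\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sech}{sech}

\title[Optimal Affine Dynamical Sampling on Graphs]
{Optimal Space-Time Sampling for Affine Graph Dynamical Systems with an Uncertain Evolution Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dynamical sampling; Bandlimited graph signals; Restricted isometry property; Sampling complexity}

\begin{document}

\begin{abstract}
We study the sampling of a graph signal that evolves for $s$ steps under $\bx_{t+1}=A\bx_t+\bw$, with $k$-bandlimited initial state and source. Gong and Huang proved a restricted isometry property (RIP) for one known operator $A$, under a condition that asks for order $s^3$ samples in the case of heat diffusion. We prove an RIP that holds simultaneously for all operators whose eigenvalues lie in prescribed sets. It needs $O(\delta^{-2}D\log(2D))$ random samples for distortion $\delta$, where $D$ counts the time scales available to the $k$ modes. Here $D=k$ if $A$ is known and $D\asymp k\log s$ if it is not. On every graph, unbiased random sampling needs order $D$ samples. We also determine, up to absolute constants and for all $k$, $s$ and $\delta\le1/2$, the worst-case size of the smallest weighted sampling set that serves all symmetric operators preserving the band. For $\delta\ge k^{-1/2}$ it is $k\delta^{-2}\log s$. The same samples determine the trajectory stably when the eigenvalues of $A$ are unknown.
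\end{abstract}

\maketitle

\section{Introduction}

In dynamical sampling one observes a few coordinates of an evolving signal at several times and uses the law of evolution to recover the rest \cite{ACMT}. This paper concerns the affine system
\begin{equation}\label{model}
\bx_{t+1}=A\bx_t+\bw
\end{equation}
on a graph with $n$ nodes, observed at times $0,\dots,s-1$. The initial state $\bx_0$ and the source $\bw$ are unknown $k$-bandlimited signals. We stack them into a vector $\wa$.

Gong and Huang \cite{GH} analyzed two ways of sampling \eqref{model} at random. In regime 1, the same $m$ nodes are read at every time. In regime 2, $m_t$ new nodes are drawn at time $t$. Let $c_{A,k,s}$ and $C_{A,k,s}$ be the extreme squared singular values of the map from $\wa$ to the trajectory $\bx=(\bx_t)_{t<s}$, and let $\|\bx\|_\mu$ be the reweighted norm of the samples. Their main theorem \cite[Theorem 4]{GH} states that, with probability at least $1-\epsilon$,
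\begin{equation}\label{GHrip}
(1-\delta)c_{A,k,s}\|\wa\|^2\le\|\bx\|_\mu^2\le(1+\delta)C_{A,k,s}\|\wa\|^2
\end{equation}
for all $\wa$, provided that, in the respective regimes,
\begin{equation}\label{GHcond}
m\ge\frac{3\nu^{(1)}}{c_{A,k,s}\delta^2}\log\frac{4k}{\epsilon},
\qquad
m_t\ge\frac{3\nu^{(2)}(t)}{c_{A,k,s}\delta^2}\log\frac{4k}{\epsilon}.
\end{equation}
The coherences $\nu^{(1)}$ and $\nu^{(2)}$ are recalled in \eqref{GHcoh}.

This result has two limitations. First, \eqref{GHcond} becomes expensive over long horizons. For a fixed heat operator it asks for at least order $s^3+ks$ samples in regime 2, whatever the sampling distributions (Remark~\ref{rem:compare}). Second, the guarantee is for one operator, fixed before the samples are drawn. In practice $A$ is often fitted to data, as it is in the real-data experiments of \cite{GH}. Our aim is to remove both limitations and to find how many samples are necessary.

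\subsection{Related work}

\subsubsection{Sampling for a fixed subspace}
Puy et al.\ \cite{PTGV} showed that $O(k\log k)$ suitably distributed random nodes embed the static $k$-bandlimited signals. Huang, Needell and Tang \cite{HNT} obtained this count for homogeneous diffusion with a known operator. Leverage score sampling \cite{CM} gives it for any fixed subspace, and hence also for \eqref{model} with known $A$. The logarithm can be removed by the theorem of Batson, Spielman and Srivastava \cite{BSS}, which Siami, Olshevsky and Jadbabaie \cite{SOJ} applied to scheduling for a known linear system. Bartel \cite{Ba} recently proved that the worst-case number of weighted points for one $k$-dimensional space has order $\min\{k^2,k\delta^{-2}\}$. When $A$ is uncertain, the trajectories form a union of infinitely many subspaces, which these results do not cover.

\subsubsection{Sampling for a class of operators}
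The closest work is that of Wu \cite{Wu}. For homogeneous systems with a positive operator and a bounded frame condition number, Wu constructs common weighted sampling \emph{times}, $O(\log s)$ of them up to time $s$, and finds the sharp asymptotics of the coefficient, which has order $\log(1/\delta)$. Prescribed spectral sets are treated there too, through dyadic counts and a common family of scalar functions. In that setting all observation channels are read at each selected time, whereas we count individual space-time samples. The product of Wu's times with a static sampling set has order $\min\{k^2,k\delta^{-2}\}\log(1/\delta)\log s$ points. Theorem~\ref{thm:sharp} shows that this is not optimal: at $\delta=k^{-1/2}$ it is too large by a factor $\log k$. Identifiability of an unstructured $A$ from several source-free trajectories is studied by Gong \cite{Go}.

\subsubsection{Sources of the techniques}
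Approximation of exponentials by polynomials on dyadic intervals is familiar from the fast Laplace transform \cite{Ro}. Lemma~\ref{lem:interp} is an exponent-free inequality of the type studied by Borwein and Erd\'elyi \cite{BE}. Sampling densities that grow like the inverse distance to the ends of an interval appear in \cite{AKM}. Lemma~\ref{lem:balance} is deduced from the theorem of Marcus, Spielman and Srivastava \cite{MSS} and is close in spirit to Bownik's simultaneous selectors \cite{Bo}. Our sharp lower bound couples a variant of the complete-graph frame and trace argument of \cite{Ba} with the geometric test spectra and Toeplitz Gramians used in \cite{Wu}.

\subsection{Summary of contributions}
\begin{itemize}
\item A uniform RIP: Theorem~\ref{thm:main} gives a near-isometry on the trajectories of a whole family of operators at once. Already for a single operator it implies the regime 2 statement of \cite{GH}, up to the absolute constant. For all symmetric operators preserving the band, it needs $O(\delta^{-2}D\log(2D/\epsilon))$ samples with $D\asymp k\log s$.
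\item A lower bound for every instance: Theorem~\ref{thm:lower} shows that, at fixed distortion, our count is optimal up to its logarithmic factor, for every graph and every choice of eigenvalue sets.
\item The optimal sampling complexity: Theorem~\ref{thm:sharp} shows that the smallest design serving all these operators has worst-case size of order
\[
k^2\rho\,\log\Big(1+\frac{s}{1+\rho}\Big),\qquad \rho=\log\Big(1+\frac1{k\delta^2}\Big).
\]
\item Recovery with unknown eigenvalues: our RIP extends to differences of trajectories of different operators. This yields the error bound of Theorem~\ref{thm:rec}.
\end{itemize}
All proofs are in Appendix~\ref{app}.

\section{Preliminaries, problem setting and notation}

\subsection{Bandlimited graph signals}
Let $L$ be the normalized Laplacian of a weighted undirected graph on $[n]=\{1,\dots,n\}$. Let $\bu_1,\dots,\bu_k$ be orthonormal eigenvectors for its $k$ smallest eigenvalues, and put $U_k=[\bu_1,\dots,\bu_k]$. The \emph{band} is $\spn(U_k)$, and its elements are called $k$-bandlimited. We write $\bv_i\in\R^k$ for the $i$th row of $U_k$, so that $\sum_i\bv_i\bv_i^\top=I$. Nodes with $\bv_i=0$ carry no signal and are ignored.

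\subsection{Problem setting}
Throughout, $s\ge2$. A real matrix $A$ is \emph{admissible} if it is symmetric and maps the band into itself. It is \emph{spectral} if moreover $A\bu_j=\lambda_j\bu_j$ for $j\in[k]$, as is assumed in \cite{GH}. Let $\X_A\subset\R^s\otimes\R^n$ be the space of trajectories of \eqref{model} with $\bx_0$ and $\bw$ in the band.

A \emph{prior} is a list $\Sigma=(\Sigma_1,\dots,\Sigma_k)$ of nonempty subsets of $\R$. We let $\mathcal A_\Sigma$ be the set of spectral operators with $\lambda_j\in\Sigma_j$ for all $j$. The prior is \emph{full} if every $\Sigma_j$ equals $\R$. Define
\begin{align*}
\X_\Sigma&=\bigcup_{A\in\mathcal A_\Sigma}\X_A,\\
\X_*&=\{\bx-\bx':\bx\in\X_A,\ \bx'\in\X_{A'},\ A,A'\text{ admissible and commuting on the band}\}.
\end{align*}
The set $\X_*$ contains $\X_A$ for every admissible $A$.

\begin{definition}
A \emph{design} is a family of weights $\mu(t,i)\ge0$, where $0\le t<s$ and $i\in[n]$. Its size $|\mu|$ is the number of nonzero weights, and $\|\bx\|_\mu^2=\sum_{t,i}\mu(t,i)\bx_t(i)^2$. The design has the \emph{$\delta$-RIP} on a set $\X$ if
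\[
(1-\delta)\|\bx\|^2\le\|\bx\|_\mu^2\le(1+\delta)\|\bx\|^2\qquad\text{for all }\bx\in\X.
\]
\end{definition}
The $\delta$-RIP on $\X_A$ implies \eqref{GHrip}.

\subsection{Notation}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line, while $C_0,C_1,C_2$ are fixed absolute constants. We use $0^0=1$ and put
\[
\tau(t)=\min\{t+1,\,s-t\}.
\]

\section{Space-time sampling with an uncertain operator}

\subsection{A common embedding of the trajectories}
For $\lambda\in\R$, let $V_\lambda$ be the space of real sequences $f(0),\dots,f(s-1)$ for which $f(t+1)-\lambda f(t)$ is constant. If $A$ is spectral, then $\X_A$ consists of the sums $\sum_jf_j\otimes\bu_j$ with $f_j\in V_{\lambda_j}$.

\begin{definition}[Time scales]
Let $T(\lambda)$ be the largest $T\in\{1,2,4,\dots\}$ with $T\le s$ and $T\,\big|\log|\lambda|\big|\le1$. If there is none, put $T(\lambda)=1$. The \emph{scale} $\sigma(\lambda)$ is $(T(\lambda),-)$ if $|\lambda|\le1$, and $(T(\lambda),+)$ otherwise. Each scale has a profile,
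\[
h_{(T,-)}(t)=T^{-1}e^{-t/(2T)},\qquad h_{(T,+)}(t)=h_{(T,-)}(s-1-t).
\]
For a prior $\Sigma$, put $\mathcal S_j=\{\sigma(\lambda):\lambda\in\Sigma_j\}$ and
\[
H_j(t)=\frac1s+\sum_{\sigma\in\mathcal S_j}h_\sigma(t),\qquad D=D_\Sigma=\sum_{j=1}^k|\mathcal S_j|.
\]
\end{definition}

We always have $k\le D\le 2k(1+\lfloor\log_2s\rfloor)$. The lower value is attained for a known operator and the upper value for the full prior. For $A=e^{-\alpha L}$ with $0<\alpha_0\le\alpha\le\alpha_1$, we have $D\le k(2+\log_2(\alpha_1/\alpha_0))$.

The next theorem places the unit balls of all the spaces $V_\lambda$, $\lambda\in\Sigma_j$, inside one bounded ellipsoid. This is what lets us avoid a union bound over operators.

\begin{theorem}\label{thm:embed}
For each $j$ there is a positive semidefinite $K_j\in\R^{s\times s}$ with diagonal $H_j$ and $\frac12\le\|K_j\|\le C_0$, such that every $f\in\bigcup_{\lambda\in\Sigma_j}V_\lambda$ can be written as $f=K_j^{1/2}y$ with $\|y\|^2\le C_0\|f\|^2$.
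\end{theorem}

\subsection{Sampling regimes}
Let $\bp_0,\dots,\bp_{s-1}$ be positive probability distributions on the nodes.
\begin{enumerate}
\item \textbf{Fixed nodes.} Draw $m$ nodes independently from $\bp_0$. Each draw $i$ adds $1/(m\bp_0(i))$ to $\mu(t,i)$ for every $t$.
\item \textbf{Time-varying nodes.} Fix real numbers $m_t>0$. At time $t$, draw $\lceil m_t\rceil$ nodes from $\bp_t$ and keep each with probability $m_t/\lceil m_t\rceil$. All these choices are independent. Each kept draw $i$ adds $1/(m_t\bp_t(i))$ to $\mu(t,i)$.
\end{enumerate}
For integers $m_t$, these are the regimes and weights of \cite{GH}. Allowing $m_t<1$ lets most times go unobserved. In regime 2 we have $\E\mu(t,i)=1$ and $\E|\mu|\le\sum_tm_t$.

For a spectral $A$, put $g_j(t)=\lambda_j^{2t}+(\sum_{l=0}^{t-1}\lambda_j^l)^2$. The coherences in \eqref{GHcond} are
\begin{equation}\label{GHcoh}
\nu^{(1)}=\max_i\max_{\|\wa\|=1}\frac{\sum_t\bx_t(i)^2}{\bp_0(i)},
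\qquad
\nu^{(2)}(t)=\max_i\frac{\sum_jg_j(t)\bu_j(i)^2}{\bp_t(i)}.
\end{equation}
We replace them by the following quantities, the first of which comes from \cite{PTGV}.

\begin{definition}[Static coherence and coherence of a prior]
\[
\nu(\bp)=\max_i\frac{\|\bv_i\|^2}{\bp(i)},
\qquad
\nu_\Sigma(t)=\max_i\frac{\sum_jH_j(t)\bu_j(i)^2}{\bp_t(i)}.
\]
\end{definition}

\begin{lemma}\label{lem:coh}
\begin{enumerate}[(a)]
\item We have $\sum_{t,j}H_j(t)\le4D$. If $\bp_t(i)$ is proportional to $\sum_jH_j(t)\bu_j(i)^2$ for each $t$, then $\sum_t\nu_\Sigma(t)\le4D$.
\item Every prior satisfies $\nu_\Sigma(t)\le C\nu(\bp_t)/\tau(t)$. The full prior also satisfies $\nu_\Sigma(t)\ge\nu(\bp_t)/(e\tau(t))$.
\item Let $A$ be spectral, and suppose that $\mathcal S_j=\{\sigma(\lambda_j)\}$ for all $j$. Then
\[
\nu(\bp_0)\le\frac{\nu^{(1)}}{c_{A,k,s}},\qquad
\nu_\Sigma(t)\le C\,\frac{\nu^{(2)}(t)}{c_{A,k,s}}\quad\text{for all }t.
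\]
\end{enumerate}
\end{lemma}

\subsection{Restricted isometry property}
A source can hold any bandlimited state at rest. For this reason regime 1 reduces to static sampling; a related rank obstruction is noted in \cite{GF}.

\begin{proposition}\label{prop:fixed}
Let $\delta,\epsilon\in(0,1)$, and let $\mu(t,i)=\mu(i)$ be independent of $t$. The following are equivalent: the $\delta$-RIP on $\X_A$ for one admissible $A$; the $\delta$-RIP on $\X_*$; and $\|\sum_i\mu(i)\bv_i\bv_i^\top-I\|\le\delta$. They force $|\mu|\ge ks$. In regime 1 they hold with probability at least $1-\epsilon$ if $m\ge3\delta^{-2}\nu(\bp_0)\log(2k/\epsilon)$.
\end{proposition}

By Lemma~\ref{lem:coh}(c), this contains the regime 1 part of \cite[Theorem 4]{GH}. Our main theorem concerns regime 2.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a prior and $\delta,\epsilon\in(0,1)$. In regime 2, suppose that
\begin{equation}\label{cond}
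m_t\ge\frac{C_1\,\nu_\Sigma(t)}{\delta^2}\log\frac{2D}{\epsilon}\qquad(0\le t<s).
\end{equation}
Then, with probability at least $1-\epsilon$,
\[
(1-\delta)\|\bx\|^2\le\|\bx\|_\mu^2\le(1+\delta)\|\bx\|^2
\]
simultaneously for all $A\in\mathcal A_\Sigma$ and all $\bx\in\X_A$. If the prior is full, the conclusion holds for all $\bx\in\X_*$. With the distributions of Lemma~\ref{lem:coh}(a), condition \eqref{cond} can be met with $\sum_tm_t\le4C_1\delta^{-2}D\log(2D/\epsilon)$.
\end{theorem}

\begin{remark}\label{rem:compare}
Given a spectral $A$, let $\Sigma_j$ be the set of all real numbers with the same scale as $\lambda_j$. Then $D=k$. By Lemma~\ref{lem:coh}(c), condition \eqref{GHcond}, with $3$ replaced by an absolute constant, implies \eqref{cond}.

The gap between the two conditions can be large. Let $A=e^{-\alpha L}$ with $\alpha>0$ and $\lambda_k<1$. Then $g_1(t)=1+t^2$, $g_j(t)\ge1$ and $c_{A,k,s}\le(1-\lambda_k^2)^{-1}$. Since $\nu^{(2)}(t)\ge\sum_jg_j(t)$, condition \eqref{GHcond} forces
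\[
\sum_tm_t\ge c\,(1-\lambda_k^2)(s^3+ks)\,\delta^{-2}\log(4k/\epsilon).
\]
Our count is independent of $s$ for this operator, and it grows like $\log s\log\log s$ when nothing is known about the eigenvalues. By Lemma~\ref{lem:coh}(b), in the latter case one may use a single distribution $\bp$ and take $m_t$ proportional to $1/\tau(t)$.
\end{remark}

\subsection{Optimal sampling complexity}
The quantity $D$ cannot be replaced by anything of smaller order, even if the samples may be dependent and the guarantee is required for only one operator at a time.

\begin{theorem}\label{thm:lower}
Fix any graph and any prior. Let $\mu$ be a random design with $\E\mu(t,i)\le1$ for all $(t,i)$. Suppose that, for each $A\in\mathcal A_\Sigma$, the design has the $\frac12$-RIP on $\X_A$ with probability at least $\frac12$. Then $\E|\mu|\ge cD$. In particular, regime 2 requires $\sum_tm_t\ge cD$.
\end{theorem}

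A logarithmic factor remains between Theorems~\ref{thm:main} and~\ref{thm:lower}. When the design can be chosen freely and the operator is unknown, we obtain bounds that match in all parameters.

\begin{theorem}\label{thm:sharp}
Let $k\ge1$, $s\ge2$ and $0<\delta\le\frac12$. Put
\[
\rho=\log\Big(1+\frac1{k\delta^2}\Big),\qquad
\Phi=k^2\rho\,\log\Big(1+\frac{s}{1+\rho}\Big).
\]
\begin{enumerate}[(a)]
\item On every graph there is a design of size at most $C\Phi$ with the $\delta$-RIP on $\X_*$. It uses at most $C\min\{k^2,k\delta^{-2}\}$ distinct nodes.
\item There is a connected graph, depending only on $k$, on which every design with the $\delta$-RIP on $\bigcup_{0<\lambda<1}\X_{\lambda I}$ has size at least $c\Phi$. For $k\ge8$, the same holds with the heat operators $e^{-\alpha L}$, $\alpha>0$, in place of the operators $\lambda I$.
\item On every graph, every design with the $\delta$-RIP on $\bigcup_{0<\lambda<1}\X_{\lambda I}$ has size at least $ck\log s$.
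\end{enumerate}
\end{theorem}

For $\delta\ge k^{-1/2}$ we have $\Phi\asymp k\delta^{-2}\log s$, while $O(k\delta^{-2})$ samples suffice for a known operator \cite{BSS}. Part (b) shows that one unknown diffusivity can already cost as much as an entirely unknown symmetric operator. The construction in (a) improves on product designs by reading different nodes at different times, chosen so that their quadrature errors cancel.

\section{Reconstruction}

Suppose that $\bz=\bx+\be$ is observed on the support of $\mu$, where $\bx\in\X_A$ and $\be$ is noise.

\begin{theorem}\label{thm:rec}
Let $A$ be spectral and $0<\delta<1$.
\begin{enumerate}[(a)]
\item Suppose that $\mu$ has the $\delta$-RIP on $\X_A$. Let $\bx^*$ minimize $\|\bx^*-\bz\|_\mu$ over $\X_A$, and let $\wa^*$ be its initial state and source. Then
\[
\sqrt{c_{A,k,s}}\,\|\wa^*-\wa\|\le\|\bx^*-\bx\|\le\frac{\|\be\|_\mu}{\sqrt{1-\delta}}.
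\]
\item Suppose that $\mu$ has the $\delta$-RIP on $\X_*$. Let $\bx^*$ be a trajectory of any spectral operator with $\|\bx^*-\bz\|_\mu\le\|\be\|_\mu$. Then
\[
\|\bx^*-\bx\|\le\frac{2\|\be\|_\mu}{\sqrt{1-\delta}}.
\]
\end{enumerate}
\end{theorem}

Part (b) applies to any global least squares fit over the eigenvalues, the initial state and the source together. Thus $O(k\log s)$ noiseless samples determine the whole trajectory. If $s\ge3$ and $\bu_j^\top(\bx_1-\bx_0)\ne0$, they also determine $\lambda_j=\bu_j^\top(\bx_2-\bx_1)/\bu_j^\top(\bx_1-\bx_0)$, and hence $\bu_j^\top\bw$. The joint fit is nonconvex, and we make no claim about its computational cost.

\appendix
\section{Proofs}\label{app}

We use three published results.

\smallskip
\noindent\textbf{(F1)} \cite[Theorem 7.3.1]{Tr}. Let $X_l$ be finitely many independent random matrices with $0\preceq X_l\preceq RI$ and $\sum_l\E X_l\preceq V\neq0$. Then, for $a>0$,
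\[
\mathbb P\Big\{\Big\|\sum_l(X_l-\E X_l)\Big\|\ge a\Big\}\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{a^2/2}{R\|V\|+Ra/3}\Big).
\]
This is the intrinsic Bernstein inequality with variance bound $RV$. It is stated there for $a\ge\sqrt{R\|V\|}+R/3$; for smaller $a$ the right side exceeds $1$.

\smallskip
\noindent\textbf{(F2)} \cite{BSS}. If $\sum_i\bv_i\bv_i^\top=I_k$ and $0<\eta<1$, there are weights $\alpha_i\ge0$, at most $Ck\eta^{-2}$ of them nonzero, with $(1-\eta)I\preceq\sum_i\alpha_i\bv_i\bv_i^\top\preceq I$.

\smallskip
\noindent\textbf{(F3)} \cite[Theorem 1.4]{MSS}. Let $\by_l$ be finitely many independent, finitely supported random complex vectors with $\sum_l\E\by_l\by_l^*=I$ and $\E\|\by_l\|^2\le\kappa$. Then $\|\sum_l\by_l\by_l^*\|\le(1+\sqrt\kappa)^2$ with positive probability.

\smallskip
We also record two elementary estimates. If $|\lambda|\le1$ and $T=T(\lambda)$, then
\begin{equation}\label{decay}
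|\lambda|^t\ge e^{-1}\quad(0\le t<T),\qquad|\lambda|^t\le e^{1-t/(2T)}\quad(0\le t<s).
\end{equation}
The first bound follows from the definition of $T$. The second is trivial if $2T>s$, and otherwise maximality of $T$ gives $|\lambda|\le e^{-1/(2T)}$. Next, splitting the sum at $T=1+u$ gives
\begin{equation}\label{dyadic}
\sum_{T\in\{1,2,4,\dots\}}T^{-1}e^{-u/(2T)}\le\frac{C}{1+u}\qquad(u\ge0).
\end{equation}

\subsection{The embedding and the coherences}

\begin{proof}[The proof of Theorem~\ref{thm:embed}]
Write $t\equiv t'$ if $t-t'$ is even. Define
\[
K^0(t,t')=\frac{\one[t\equiv t']}{s},\qquad
K^\sigma(t,t')=\one[t\equiv t']\min\{h_\sigma(t),h_\sigma(t')\},
\]
and $K_j=K^0+\sum_{\sigma\in\mathcal S_j}K^\sigma$. The diagonal of $K_j$ is $H_j$. Put $\chi_u(t)=\one[t\le u,\ t\equiv u]$. For $\sigma=(T,-)$, telescoping gives
\begin{equation}\label{tele}
K^\sigma=\sum_{u=0}^\infty\gamma_u\chi_u\chi_u^\top,\qquad
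\gamma_u=h_\sigma(u)-h_\sigma(u+2)\ge\frac{e^{-u/(2T)}}{2T^2}.
\end{equation}
The reversal $t\mapsto\bar t=s-1-t$ exchanges $K^{(T,-)}$ and $K^{(T,+)}$, so every $K^\sigma$ is positive semidefinite. Hence $\|K_j\|\ge\|K^0\|\ge\frac12$. By \eqref{dyadic},
\[
0\le K_j(t,t')\le\frac1s+\frac{C}{1+t+t'}+\frac{C}{1+\bar t+\bar t'},
\]
and Hilbert's inequality gives $\|K_j\|\le C$.

Let $f\in V_\lambda$ with $\lambda\in\Sigma_j$ and $\|f\|=1$. It suffices to prove $ff^\top\preceq CK_j$, since this is equivalent to $f=K_j^{1/2}y$ with $\|y\|^2\le C$. Reversal maps $V_\lambda$ to $V_{1/\lambda}$ for $\lambda\ne0$, so we may assume $|\lambda|\le1$. Let $\sigma=\sigma(\lambda)=(T,-)$.

For $0\le u\le s-3$, put $\Delta(u)=f(u)-f(u+2)$. The recurrence gives $\Delta(u)=\lambda^u\Delta(0)$. We claim that $|\Delta(0)|\le CT^{-3/2}$. This is clear for $T\le2$. For $T\ge4$ and $0\le t<T/2$, \eqref{decay} gives
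\[
|f(t)-f(t+T/2)|=|\Delta(0)|\sum_{l=0}^{T/4-1}|\lambda|^{t+2l}\ge\frac{T}{4e}|\Delta(0)|.
\]
The squares of these $T/2$ differences sum to at most $2$, which proves the claim. Using \eqref{decay} again, we get $|\Delta(u)|\le CT^{-3/2}e^{-u/(2T)}$.

Let $\tilde f=\sum_{u=0}^{s-3}\Delta(u)\chi_u$, which is zero if $s=2$. We have
\[
\sum_u\frac{\Delta(u)^2}{\gamma_u}\le C\sum_{u\ge0}T^{-1}e^{-u/(2T)}\le C.
\]
By \eqref{tele} and the Cauchy--Schwarz inequality, $\tilde f\tilde f^\top\preceq CK^\sigma$. In particular $\|\tilde f\|\le C$. The sequence $f-\tilde f$ is constant on each parity class, and on such sequences the eigenvalues of $K^0$ are at least $\lfloor s/2\rfloor/s\ge\frac13$. Therefore $(f-\tilde f)(f-\tilde f)^\top\preceq CK^0$, and so $ff^\top\preceq C(K^0+K^\sigma)\preceq CK_j$.
\end{proof}

\begin{proof}[The proof of Lemma~\ref{lem:coh}]
(a) Each profile has sum at most $T^{-1}(1+2T)\le3$, so $\sum_{t,j}H_j(t)\le k+3D\le4D$. For the stated distributions, $\nu_\Sigma(t)=\sum_jH_j(t)$.

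(b) By \eqref{dyadic}, $H_j(t)\le C/\tau(t)$. Under the full prior every scale occurs, as $\lambda=e^{\mp1/T}$ shows. Taking $\tau(t)/2<T\le\tau(t)$ gives $H_j(t)\ge1/(e\tau(t))$.

(c) Write $c_A=c_{A,k,s}$. The constant sequence $\bx_t=U_k\bv_i$ is a trajectory, with source $(I-A)U_k\bv_i$. It gives
\[
\frac{s\|\bv_i\|^4}{\bp_0(i)}\le\nu^{(1)}\|\wa\|^2\le\frac{\nu^{(1)}s\|\bv_i\|^2}{c_A},
\]
which is the first inequality.

For the second, we show that $H_j(t)\le Cg_j(t)/c_A$. Write $\lambda=\lambda_j$, $T=T(\lambda)$ and $\sigma=\sigma(\lambda)$. The identity $\lambda^t+(1-\lambda)\sum_{l<t}\lambda^l=1$ and the constant trajectory $\bx_t=\bu_j$ give, respectively,
\[
g_j(t)\,(1+(1-\lambda)^2)\ge1,\qquad c_A\,(1+(1-\lambda)^2)\le s.
\]
Hence $1/s\le g_j(t)/c_A$, and it remains to bound $h_\sigma(t)$.

If $|\lambda|\le1$, then $g_j(t)\ge\frac15$, and $c_A\le\sum_{u<s}\lambda^{2u}\le CT$ by \eqref{decay}. So $h_\sigma(t)\le1/T\le Cg_j(t)/c_A$. If $|\lambda|>1$ and $2T>s$, then $h_\sigma(t)\le2/s$. If $|\lambda|>1$ and $2T\le s$, then $g_j(t)\ge\lambda^{2t}\ge e^{t/T}$, and
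\[
h_\sigma(t)=T^{-1}e^{-(s-1)/(2T)}e^{t/(2T)}\le\frac4s\,e^{t/(2T)}\le\frac{4g_j(t)}{c_A}.\qedhere
\]
\end{proof}

\begin{proof}[The proof of Proposition~\ref{prop:fixed}]
Every $\X_A$ contains all constant bandlimited sequences, so the RIP on $\X_A$ implies the matrix inequality. Applying that inequality at each time gives the RIP on all sequences of bandlimited signals, and in particular on $\X_*\supset\X_A$. The matrix $\sum_i\mu(i)\bv_i\bv_i^\top$ then has rank $k$, so at least $k$ nodes are used. The last assertion is the static sampling theorem \cite[Theorem 2.2]{PTGV}.
\end{proof}

\subsection{A moment criterion}

\begin{lemma}\label{lem:interp}
Let $g(z)=\sum_{a=1}^3\beta_ae^{\gamma_az}$ with real $\gamma_a$. Then, for complex $|z|\le1$,
\[
|g(z)|^2\le C\sum_{l=-3}^3|g(l)|^2.
\]
\end{lemma}

\begin{proof}
We may assume that the $\gamma_a$ are distinct. Put $y_a=e^{\gamma_a}$ and fix $z$. Since $\operatorname{Re}(3\pm z)\ge2$, the function $F(\omega)=\omega^{3+z}(1-\omega)^{3-z}$ and its first two derivatives are bounded on $(0,1)$ by an absolute constant. So are its divided differences of order at most two. By Newton's formula, the polynomial $p$ of degree at most two that interpolates $F$ at the points $y_a/(1+y_a)$ has bounded coefficients. Hence
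\[
P(y)=y^{-3}(1+y)^6\,p\Big(\frac y{1+y}\Big)=\sum_{l=-3}^3P_l\,y^l
\]
satisfies $|P_l|\le C$ and $P(y_a)=y_a^z$. Therefore $g(z)=\sum_lP_l\,g(l)$.
\end{proof}

We partition $\{0,\dots,s-1\}$ into \emph{blocks}. For $0\le q\le\log_2s$, the set $\{t:2^q\le\tau(t)<2^{q+1}\}$ is a union of at most two intervals, each with at most $2^q$ points. Below, $t_B=\min B$.
\begin{itemize}
\item If $q\le5$, each point of this set is a block $B$. Put $\ell_B=1$ and $B^+=B$.
\item If $q\ge6$, cut the set into at most $64$ intervals of at most $2^{q-5}$ points, and split each by parity. For each resulting block $B$, put $\ell_B=2^{q-5}$ and $B^+=\{t\in\mathbb Z:|t-t_B|\le10\ell_B\}$.
\end{itemize}
There are at most $128$ blocks for each $q$. We always have $|B|\le\ell_B$, and $\tau\le64\ell_B$ on $B$. In the second case $22\ell_B\le\tau\le74\ell_B$ on $B^+$. Thus $B^+\subset\{0,\dots,s-1\}$, and each time lies in at most $C$ of the sets $B^+$.

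For $t\in B$, put $\xi_B(t)=(t-t_B)/\ell_B\in[0,1]$. For a design $\mu$ and an integer $d\ge0$, define
\[
M_t=\sum_i\mu(t,i)\bv_i\bv_i^\top,\qquad E_{B,d}=\sum_{t\in B}\xi_B(t)^d(M_t-I).
\]

\begin{lemma}\label{lem:moment}
If $\|E_{B,d}\|\le\eta_d\,\ell_B$ for all $B$ and $d$, then every $\bx\in\X_*$ satisfies
\[
\big|\|\bx\|_\mu^2-\|\bx\|^2\big|\le C_2\sum_{d\ge0}(d+1)2^{-d}\eta_d\,\|\bx\|^2.
\]
\end{lemma}

\begin{proof}
Commuting symmetric operators have a common orthonormal eigenbasis. In a suitable orthonormal basis of $\R^k$, each coordinate $f$ of $\hat\bx_t=U_k^\top\bx_t$ therefore lies in some $V_\lambda+V_{\lambda'}$. Trajectories depend continuously on the eigenvalues, so we may assume $\lambda,\lambda'\notin\{0,1\}$. Then $f(t)=\beta_1+\beta_2\lambda^t+\beta_3(\lambda')^t$. On each parity class, $f$ agrees with a function $g$ as in Lemma~\ref{lem:interp}.

Fix a block with $q\ge6$ and take the $g$ for its parity. Write $\ell=\ell_B$, which is even. Let $t'\in[t_B,t_B+\ell)$ with $t'\equiv t_B$. The disc $|z-t_B|\le2\ell$ lies in the disc $|z-t'|\le3\ell$. Applying Lemma~\ref{lem:interp} to $z\mapsto g(t'+3\ell z)$ gives
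\[
\sup_{|z-t_B|\le2\ell}|g(z)|^2\le C\sum_{l=-3}^3f(t'+3\ell l)^2.
\]
As $t'$ runs over its $\ell/2$ values, the points $t'+3\ell l$ are distinct and lie in $B^+$. Averaging bounds the supremum by $C\ell^{-1}\sum_{t\in B^+}f(t)^2$. We apply Cauchy's estimates at $t_B$ and sum over the $k$ coordinates. This yields vectors $\bc_d\in\R^k$ with
\[
\hat\bx_t=\sum_{d\ge0}\xi_B(t)^d\,\bc_d\quad(t\in B),\qquad
\|\bc_d\|^2\le\frac{C\,4^{-d}}{\ell_B}\sum_{t\in B^+}\|\bx_t\|^2.
\]
The same holds trivially when $q\le5$. Consequently
\[
\Big|\sum_{t\in B}\hat\bx_t^\top(M_t-I)\hat\bx_t\Big|
=\Big|\sum_{d,d'}\bc_d^\top E_{B,d+d'}\bc_{d'}\Big|
\le C\sum_{d\ge0}(d+1)2^{-d}\eta_d\sum_{t\in B^+}\|\bx_t\|^2.
\]
Summing over $B$ and using the bounded overlap of the sets $B^+$ completes the proof.
\end{proof}

\subsection{Random designs}

\begin{proof}[The proof of Theorem~\ref{thm:main}]
Put $R=\delta^2/(C_1\log(2D/\epsilon))$, so that \eqref{cond} reads $\nu_\Sigma(t)/m_t\le R$. Let $\K=\sum_jK_j\otimes\bu_j\bu_j^\top$, and let $\psi_{t,i}$ be the columns of $\K^{1/2}$. By Theorem~\ref{thm:embed} and Lemma~\ref{lem:coh}(a),
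\[
\tfrac12\le\|\K\|\le C_0,\qquad\tr\K\le4D,\qquad\|\psi_{t,i}\|^2=\sum_jH_j(t)\bu_j(i)^2.
\]
Applying Theorem~\ref{thm:embed} to each mode, we write any $\bx\in\X_\Sigma$ as $\K^{1/2}\by$ with $\|\by\|^2\le C_0\|\bx\|^2$. Then
\[
\|\bx\|_\mu^2-\|\bx\|^2=\by^\top Z\by,\qquad Z=\sum_{t,i}\mu(t,i)\psi_{t,i}\psi_{t,i}^\top-\K.
\]
The matrix $Z$ does not depend on $A$. A draw $i$ at time $t$ contributes $\psi_{t,i}\psi_{t,i}^\top/(m_t\bp_t(i))$ to the sum if it is kept, and zero otherwise. These contributions are independent and have norm at most $R$, and their means add up to $\K$. By (F1),
\[
\mathbb P\{\|Z\|\ge\delta/C_0\}\le64D\,e^{-c\delta^2/R}=64D\Big(\frac\epsilon{2D}\Big)^{cC_1}\le\epsilon
\]
when $C_1$ is large enough. This proves the RIP on $\X_\Sigma$.

Now let the prior be full. By Lemma~\ref{lem:coh}(b), $\nu(\bp_t)/m_t\le64e\,\ell_BR$ for $t\in B$. So $E_{B,d}$ is a centered sum of independent positive semidefinite matrices of norm at most $64e\,\ell_BR$, whose means add up to at most $\ell_BI_k$. Take $\eta_d=(d+1)\delta/(12C_2)$. By (F1),
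\[
\mathbb P\{\|E_{B,d}\|\ge\eta_d\ell_B\}\le8k\Big(\frac\epsilon{2D}\Big)^{cC_1(d+1)}.
\]
There are at most $64D/k$ blocks. For large $C_1$, the sum of these probabilities over all $B$ and $d$ is therefore at most $\epsilon$. Since $\sum_{d\ge0}(d+1)^22^{-d}=12$, Lemma~\ref{lem:moment} gives the $\delta$-RIP on $\X_*$.

The bound on $\sum_tm_t$ follows from Lemma~\ref{lem:coh}(a).
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:lower}]
For a scale $\sigma$, let $J_\sigma=\{j:\sigma\in\mathcal S_j\}$, so that $\sum_\sigma|J_\sigma|=D$. Fix $\sigma=(T,-)$. Choose $A\in\mathcal A_\Sigma$ with $\sigma(\lambda_j)=\sigma$ for all $j\in J_\sigma$. For these $j$, let $f_j$ be the sequence $(\lambda_j^t)_{t<s}$ normalized to unit length. By \eqref{decay}, $f_j(t)^2\le e^4T^{-1}e^{-t/T}$. Hence, for a large absolute constant $b$, the window $W_\sigma=\{t:T/b\le t+1\le bT\}$ satisfies $\sum_{t\notin W_\sigma}f_j(t)^2\le\frac18$.

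The trajectories $\bx^j=f_j\otimes\bu_j$, $j\in J_\sigma$, are orthonormal in $\X_A$. Put
\[
Y_{t,i}=\mu(t,i)\sum_{j\in J_\sigma}\bx^j_t(i)^2.
\]
Let $\mathcal E$ be the event that the $\frac12$-RIP holds on $\X_A$. On $\mathcal E$ we have $\sum_{t,i}Y_{t,i}\ge|J_\sigma|/2$. On $\mathcal E$ we also have $Y_{t,i}\le\frac32$, by the upper RIP bound for the trajectory $\sum_j\bx_t^j(i)\,\bx^j$. If $N_\sigma$ is the number of sampled points with time in $W_\sigma$, it follows that
\[
\tfrac32N_\sigma\ge\tfrac12|J_\sigma|\,\one_{\mathcal E}-\sum_{t\notin W_\sigma}\sum_iY_{t,i}.
\]
Taking expectations gives $\frac32\E N_\sigma\ge(\frac14-\frac18)|J_\sigma|$. For $\sigma=(T,+)$ the same argument applies with time reversed. Each time lies in at most $C$ windows, so summing over $\sigma$ gives $\E|\mu|\ge cD$.
\end{proof}

\subsection{Optimal designs}

\begin{lemma}\label{lem:balance}
Let $\ba_1,\dots,\ba_N\in\R^k$ satisfy $\sum_l\ba_l\ba_l^\top\preceq I$ and $\|\ba_l\|^2\le\kappa\le1$. Let $Z$ be a finitely supported random variable, and let $e_0,e_1,\dots$ be functions from its support to $[-1,1]$. Then there are $z_1,\dots,z_N$ in the support such that
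\[
\Big\|\sum_l\big(e_d(z_l)-\E e_d(Z)\big)\ba_l\ba_l^\top\Big\|\le18(d+1)\sqrt\kappa\qquad\text{for all }d\ge0.
\]
\end{lemma}

\begin{proof}
There are finitely many choices of $(z_l)$, so it suffices to treat $d\le d_0$ for each $d_0$. Put $\zeta_{-1}=1$ and $\zeta_d=e_d+\mathrm i\sqrt{1-e_d^2}$ for $d\ge0$. These functions have modulus one, so the vector $\bb(z)=(\zeta_d(z)/(d+3))_{d=-1}^{d_0}$ has norm at most one.

Let $Z_l$ be independent copies of $Z$, and put $\by_l=\bb(Z_l)\otimes\ba_l$. Then $\|\by_l\|^2\le\kappa$ and $\sum_l\E\by_l\by_l^*\preceq I$. Add deterministic vectors of squared norm at most $\kappa$ to make this sum equal to $I$. By (F3), some outcome $(z_l)$ satisfies
\[
Y:=\sum_{l=1}^N(\by_l\by_l^*-\E\by_l\by_l^*)\preceq3\sqrt\kappa\,I.
\]
Because $|\zeta_d|=1$, the diagonal $k\times k$ blocks of $Y$ vanish. The positive semidefinite matrix $3\sqrt\kappa I-Y$ thus has diagonal blocks $3\sqrt\kappa I$, so its other blocks have norm at most $3\sqrt\kappa$. The $(d,-1)$ block of $Y$ is
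\[
\frac1{2(d+3)}\sum_l\big(\zeta_d(z_l)-\E\zeta_d(Z)\big)\ba_l\ba_l^\top.
\]
Taking real parts gives the bound $6(d+3)\sqrt\kappa\le18(d+1)\sqrt\kappa$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:sharp}(a)]
We first choose a number $\kappa$, an integer $r\ge1$ and node weights $\alpha_i\ge0$. Write $Q=\sum_i\alpha_i\bv_i\bv_i^\top$.
\begin{itemize}
\item If $k\delta^2\ge1$, let $r=1$ and let $\kappa$ be a small absolute multiple of $\delta^2$. By (F2), we can have $(1-\sqrt\kappa)I\preceq Q\preceq I$ with at most $Ck/\kappa$ nonzero weights.
\item If $k\delta^2<1$, let $\kappa=1/k$ and $r=\lceil C'\rho\rceil$ for a large absolute $C'$. By Carath\'eodory's theorem for cones, we can have $Q=I$ with at most $k(k+1)/2$ nonzero weights.
\end{itemize}
Only these nodes will be used. Split each nonzero term of $Q$ into $\lceil\alpha_i\|\bv_i\|^2/\kappa\rceil$ equal parts. Since $\tr Q\le k$, this gives
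\[
Q=\sum_{l=1}^N\ba_l\ba_l^\top,\qquad\ba_l=\sqrt{\alpha'_l}\,\bv_{i(l)},\qquad\|\ba_l\|^2\le\kappa,\qquad N\le Ck/\kappa.
\]

Fix a block $B$. For a probability vector $z$ on $B$, put $e_d(z)=\sum_{t\in B}z(t)\xi_B(t)^d\in[0,1]$. Consider the polytope of those $z$ for which $e_0,\dots,e_{r-1}$ take the same values as at the uniform vector. It is defined by nonnegativity and $r$ linear equations, so each vertex has at most $\min\{r,|B|\}$ nonzero entries. Let $Z$ be a random vertex whose mean is the uniform vector. Choose $z_1,\dots,z_N$ by Lemma~\ref{lem:balance}, and set
\[
\mu(t,i)=|B|\sum_{l:\,i(l)=i}\alpha'_l\,z_l(t)\qquad(t\in B).
\]
Then
\[
\frac{E_{B,d}}{|B|}=\sum_l\big(e_d(z_l)-\E e_d(Z)\big)\ba_l\ba_l^\top+\E e_d(Z)\,(Q-I),
\]
and the sum over $l$ vanishes for $d<r$. Doing this for every block gives a design with
\[
|\mu|\le CN\sum_{0\le q\le\log_2s}\min\{r,2^q\}\le CNr\log(1+s/r).
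\]

If $k\delta^2\ge1$, Lemma~\ref{lem:moment} applies with $\eta_d=19(d+1)\sqrt\kappa$. The distortion is at most $C\sqrt\kappa\le\delta$. Here $\rho\asymp1/(k\delta^2)\le1$, so $|\mu|\le Ck\delta^{-2}\log s\le C\Phi$.

If $k\delta^2<1$, the lemma applies with $\eta_d=0$ for $d<r$ and $\eta_d=18(d+1)k^{-1/2}$ otherwise. The distortion is at most $C(2/3)^rk^{-1/2}$. Since $\sqrt k\,\delta\ge e^{-\rho/2}$ and $\rho\ge\log2$, this is at most $\delta$ when $C'$ is large. Finally $N\le Ck^2$ and $r\asymp\rho\asymp1+\rho$, so $|\mu|\le C\Phi$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:sharp}(b) and (c)]
For $0<\beta<1$, put
\[
\phi_i(\beta)=\frac{\sum_t\mu(t,i)\beta^t}{\sum_t\beta^t}.
\]

\emph{Step 1: the graph.} We first reduce (b) to a design on $n\ge ck^2$ nodes that satisfies
\begin{equation}\label{scalar}
\sum_{i=1}^n\phi_i(\beta)\ge\frac n2,\qquad\sum_{i=1}^n(\phi_i(\beta)-1)^2\le nk\delta^2\qquad(0<\beta<1).
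\end{equation}
If $k<8$, take any connected graph with more than $k$ nodes, and merge the weights into $\sum_i\mu(t,i)\bu_1(i)^2$. This does not increase their number. The RIP for $\bx_t=\beta^{t/2}\bu_1$ gives \eqref{scalar} for the merged weights, with $n=1$.

If $k\ge8$, let the nodes be the $n=\binom k2$ two-element subsets of $[k]$, two of them being adjacent when they intersect. Let $P\in\R^{k\times n}$ be the incidence matrix. The graph is regular and connected, its adjacency matrix is $P^\top P-2I$, and $PP^\top=(k-2)I+\one\one^\top$. So the adjacency eigenvalues are $2k-4$ (once), $k-4$ ($k-1$ times) and $-2$. The band therefore contains the eigenspace for $k-4$, on which $L$ is a positive scalar. This eigenspace is the image of $\one^\perp\subset\R^k$ under the isometry
\[
\by\mapsto(\ba_i^\top\by)_i,\qquad\ba_i=\frac{\one_i-\frac2k\one}{\sqrt{k-2}}\in\one^\perp,
\]
where $\one_i$ is the indicator of the pair $i$. Both $\lambda I$ and $e^{-\alpha L}$ can act on it as any scalar $\sqrt\beta\in(0,1)$. The RIP for the corresponding source-free trajectories says that
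\[
F=\sum_i(\phi_i(\beta)-1)\ba_i\ba_i^\top\quad\text{satisfies}\quad\|F\|\le\delta.
\]
Since $\|\ba_i\|^2=(k-1)/n$ and $|\tr F|\le(k-1)\delta$, the first part of \eqref{scalar} follows. For the second part, note that
\[
(k-2)^2(\ba_i^\top\ba_{i'})^2=\Big(|i\cap i'|-\frac4k\Big)^2
=2\cdot\one[i=i']+\Big(1-\frac8k\Big)|i\cap i'|+\frac{16}{k^2}.
\]
The last two terms define positive semidefinite matrices. Hence
\[
\frac2{(k-2)^2}\sum_i(\phi_i(\beta)-1)^2\le\|F\|_F^2\le(k-1)\delta^2,
\]
which gives \eqref{scalar}.

\emph{Step 2: test sequences.} For integers $r,N\ge1$ and $p\in[N]$, put
\[
b_p=e^{-p/r},\qquad\lambda_p=\frac{1-b_p}{1+b_p}\le e^{-2b_p},\qquad f_p(t)=\sqrt{1-\lambda_p^2}\;\lambda_p^t.
\]
Over all $t\ge0$, the Gram matrix of the $f_p$ is $G_\infty(p,q)=\sech\frac{p-q}{2r}$. Its row sums are at most $1+2\pi r$. By Poisson summation, its Toeplitz symbol at $\omega\in[-\pi,\pi]$ is $2\pi r\sum_{l\in\mathbb Z}\sech(\pi r(\omega+2\pi l))$. Therefore
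\[
2\pi re^{-\pi^2r}I\preceq G_\infty\preceq8rI.
\]
Over $0\le t<s$, the Gram matrix is $G=G_\infty-\Gamma G_\infty\Gamma$, where $\Gamma=\operatorname{diag}(\lambda_p^s)$ and $\|\Gamma\|^2\le e^{-4sb_N}$. In particular $\|G\|_F^2\le64r^2N$.

Let $\widetilde G$ be the block diagonal matrix with blocks
\[
G_i(p,q)=\sum_t\mu(t,i)f_p(t)f_q(t)=\phi_i(\lambda_p\lambda_q)\,G(p,q),\qquad i\in[n].
\]
Each sample contributes a matrix of rank one. Together with \eqref{scalar}, this gives
\begin{equation}\label{frob}
\operatorname{rank}\widetilde G\le|\mu|,\qquad\|\widetilde G-I_n\otimes G\|_F^2\le64r^2N\,nk\delta^2.
\end{equation}

\emph{Step 3: the case $\min\{\rho,s\}<30$.} Take $r=1$ and $N=\lceil\log s\rceil$. Then $G(p,p)\ge1-e^{-4/e}\ge\frac12$, so $\tr\widetilde G\ge nN/4$ by \eqref{scalar}. By \eqref{frob}, $\|\widetilde G\|_F^2\le128nN(1+k\delta^2)$. Hence
\[
|\mu|\ge\frac{(\tr\widetilde G)^2}{\|\widetilde G\|_F^2}\ge\frac{ck^2\log s}{1+k\delta^2}.
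\]
If $\rho<30$, this is at least $c\Phi$, because $\rho(1+k\delta^2)\le31$. If $s<30\le\rho$, it is at least $c\Phi$, because $k\delta^2\le1$ and $\Phi\le k^2s$.

\emph{Step 4: the case $\min\{\rho,s\}\ge30$.} Take
\[
r=\Big\lfloor\frac{\min\{\rho,s\}}{30}\Big\rfloor,\qquad N=\Big\lfloor r\log\frac s{3r}\Big\rfloor.
\]
Then $s/(3r)\ge10$ and $k\delta^2=1/(e^\rho-1)\le e^{-23r}$. Also $sb_N\ge3r$, so
\[
G\succeq\big(2\pi re^{-\pi^2r}-8re^{-12r}\big)I\succeq\pi re^{-\pi^2r}I.
\]
Suppose that $|\mu|\le nN/2$. Then the kernel of $\widetilde G$ has dimension at least $nN/2$, and \eqref{frob} gives
\[
\tfrac12nN\,\pi^2r^2e^{-2\pi^2r}\le64r^2Nn\,e^{-23r}.
\]
This is false for every $r\ge1$. Thus $|\mu|>nN/2\ge ck^2r\log(s/(3r))$. If $\rho\le s$, then $r\ge\rho/60$ and $s/(3r)\ge10s/\rho\ge1+s/(1+\rho)$. If $\rho>s$, then $r\ge s/60$ and $\Phi\le k^2s$. In both cases $|\mu|\ge c\Phi$, which proves (b).

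\emph{Step 5: arbitrary graphs.} Use the test sequences of Step 3. The matrix with $k\times k$ blocks
\[
\sum_{t,i}\mu(t,i)f_p(t)f_q(t)\bv_i\bv_i^\top=G(p,q)\sum_i\phi_i(\lambda_p\lambda_q)\bv_i\bv_i^\top,\qquad p,q\in[N],
\]
is positive semidefinite and has rank at most $|\mu|$. By the RIP for $A=\sqrt{\lambda_p\lambda_q}\,I$, the eigenvalues of the last sum lie in $[\frac12,\frac32]$. So the matrix has trace at least $kN/4$ and squared Frobenius norm at most $144kN$. Its rank is therefore at least $ckN$, which proves (c).
\end{proof}

\subsection{Reconstruction}

\begin{proof}[The proof of Theorem~\ref{thm:rec}]
In (a), $\bx^*-\bx$ is the orthogonal projection of $\be$ onto $\X_A$ with respect to $\|\cdot\|_\mu$, so $\|\bx^*-\bx\|_\mu\le\|\be\|_\mu$. The RIP and the definition of $c_{A,k,s}$ give the two inequalities.

In (b), spectral operators commute on the band, so $\bx^*-\bx\in\X_*$. Hence
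\[
\sqrt{1-\delta}\,\|\bx^*-\bx\|\le\|\bx^*-\bz\|_\mu+\|\bz-\bx\|_\mu\le2\|\be\|_\mu.\qedhere
\]
\end{proof}

\end{document}
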